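# Dynamic Programming Is a Nearly Optimal Extended Formulation for Aligning a Fixed Number of Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Yen et al. (2016) relaxed Multiple Sequence Alignment with Consensus to a convex program of size quadratic in the sequence length. We determine, up to polylogarithmic factors, how large such a program must become to be exact. Fix a number $N\ge2$ of DNA sequences of length $\ell$, with unit edit costs. Consider relaxations in which, as in theirs, the sequences enter only through the objective. Dynamic programming gives an exact linear program of size $O(\ell^N)$. We prove that every linear program of size below $\ell^N/\mathrm{polylog}\,\ell$ underestimates the optimum by at least $\ell/\mathrm{polylog}\,\ell$ on some input. We also prove that every exact semidefinite program has matrix order at least $\ell^N/\mathrm{polylog}\,\ell$. Neither bound uses a complexity assumption. The case $N=2$ is edit distance.

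## 1. Introduction

**Multiple Sequence Alignment (MSA)** Let $\Sigma=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$ and let $x=(x_1,\dots,x_N)$ be sequences in $\Sigma^\ell$. A *solution* $\sigma$ consists of a consensus sequence $y$ and, for each $n$, an alignment path between the positions of $x_n$ and those of $y$. We write $\mathrm{cost}(x,\sigma)$ for its total number of insertions, deletions and mismatches. *MSA with Consensus*, also called Star Alignment or Median String, asks for

$$\mathrm{OPT}(x)=\min_\sigma\ \mathrm{cost}(x,\sigma).\tag{1}$$

The empty consensus costs $N\ell$, so we may restrict to $|y|\le2\ell$. The set of solutions then depends only on $N$ and $\ell$.

Problem (1) is NP-hard when $N$ is part of the input (Elias, 2003). For fixed $N$, dynamic programming solves it in time $O(\ell^N)$ (Sankoff, 1975). Under the Strong Exponential Time Hypothesis (SETH), this exponent is optimal for $N=2$ (Backurs & Indyk, 2015; Bringmann & Künnemann, 2015), and for every $N$ over an alphabet of size $O(N)$ (Hoppenworth et al., 2020).

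Yen et al. (2016) proposed a convex alternative. They write the solutions as $\mathcal A\cap\mathcal P$, where the atomic set $\mathcal A$ enforces valid alignments and $\mathcal P$ enforces a common consensus. Since optimizing over $Conv(\mathcal A\cap\mathcal P)$ is NP-hard, they use $Conv(\mathcal A)\cap Conv(\mathcal P)$. This relaxation is not always tight, but it performed well in their experiments, and its solver was later generalized (Gidel et al., 2018). It is natural to look for an accurate program between the two hulls that is still much smaller than the dynamic program. For fixed $N$, NP-hardness does not rule one out.

**Size of Convex Formulations** Lower bounds for linear programs (LPs) and semidefinite programs (SDPs) come from factorizations of slack matrices (Yannakakis, 1991; Fiorini et al., 2012; Gouveia et al., 2013; Braun et al., 2015). Lee et al. (2015) proved the first superpolynomial SDP bounds for explicit polytopes. Exponential bounds are now known for constraint satisfaction and perfect matching (Kothari & Lin, 2026; OpenAI, 2026).

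Our question concerns the exact exponent of a polynomial. The closest result of that kind is due to Kwan et al. (2022), who construct polytopes with at most $m$ vertices and dimension $m^{o(1)}$ that need LPs of size $m^{1-o(1)}$. Their bound is for exact linear descriptions. To our knowledge, the exponent for (1) has not been determined for either LPs or SDPs.

We show that the exponent is $N$ for both, and that for LPs it remains $N$ when an almost linear additive error is allowed. Section 2 states the model, the results and a theorem that encodes matrices in DNA sequences. Section 3 derives the lower bounds, and Section 4 discusses their consequences. The encoding theorem is proved in Appendix A. Throughout, $N\ge2$ is fixed, constants may depend on $N$, and $\ell$ is sufficiently large.

## 2. Problem Formulation

### 2.1. Convex Relaxations for MSA

We use the standard model of extended formulations (Braun et al., 2015). An *SDP relaxation of size $r$* consists of:

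- a region $\mathcal K=\{z\mid \mathcal H(z)\succeq0\}$, where $\mathcal H$ is an affine map into symmetric $r\times r$ matrices;
- a point $z_\sigma\in\mathcal K$ for every solution $\sigma$;
- an affine function $c_x$ for every input $x$, with $c_x(z_\sigma)=\mathrm{cost}(x,\sigma)$ for all $\sigma$.

It is an *LP relaxation* if $\mathcal H$ is diagonal. It has *error at most $E$* if $\inf_{\mathcal K}c_x\ge\mathrm{OPT}(x)-E$ for every $x$. Variables and equality constraints are not counted, and nothing needs to be efficiently computable. The region $\mathcal K$ may depend on $N$ and $\ell$, but not on $x$.

The relaxation of Yen et al. (2016) is an LP relaxation of size $O(\ell^2)$. Indeed, $Conv(\mathcal A)$ is a product of flow polytopes, and $Conv(\mathcal P)$ bounds each nonnegative coordinate by the corresponding mass of one consensus flow.

Dynamic programming gives a second example. Write a solution as a *table* with $N$ sequence rows and a consensus row, each padded with gaps. Its cost is the number of entries that differ from the consensus entry of their column. Conversely, every table defines a consensus and alignments of the same cost.

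A table is a walk across $\{0,\dots,\ell\}^N$, in which each step records the rows that advance and the consensus entry. Unit flows on this graph form an LP relaxation of error zero and size at most $5\cdot2^N(\ell+1)^N$. Our main results show that this size is nearly optimal.

**Theorem 1 (Linear Relaxations).** *For every $N\ge2$ there is a constant $c$ such that, for all large $\ell$, every LP relaxation of (1) with error at most $\ell/(\log\ell)^c$ has size at least $\ell^N/(\log\ell)^c$.*

**Theorem 2 (Semidefinite Relaxations).** *Fix $N\ge2$.*

*(a) There is a constant $c$ such that, for all large $\ell$, every SDP relaxation of (1) with error at most $1$ has size at least $\ell^N/(\log\ell)^c$.*

*(b) For every $\varepsilon\in(0,1)$ there is a constant $c'$ such that, for all large $\ell$ and all integers $1\le E\le\ell/(\log\ell)^{c'}$, every SDP relaxation with error at most $E$ has size at least $\ell^{N-\varepsilon}/E$.*

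The *psd rank* of a matrix $M$ is the least $r$ such that $M(g,a)=\mathrm{Tr}(Q_gP_a)$ for positive semidefinite $r\times r$ matrices $Q_g,P_a$. The *nonnegative rank* requires these matrices to be diagonal. We use the following standard lemma.

**Lemma 1 (Factorization).** *If an SDP relaxation has size $r$ and error at most $E$, then the matrix $\mathrm{cost}(x,\sigma)-\mathrm{OPT}(x)+E$ has psd rank at most $r+1$. For an LP relaxation, its nonnegative rank is at most $r+1$.*

*Proof.* The affine function $c_x-\mathrm{OPT}(x)+E$ is nonnegative on $\mathcal K$. Restrict $z$ to the affine hull of $\mathcal K$, and restrict $\mathcal H$ to its range at a relative interior point. The program is now strictly feasible. By duality, the function equals $\mathrm{Tr}(Q_x\mathcal H(z))+\gamma_x$ with $Q_x\succeq0$ and $\gamma_x\ge0$. Evaluate this at $z_\sigma$. In the LP case, $Q_x$ can be taken diagonal. □

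### 2.2. Encoding Matrices in DNA Sequences

Fix an integer $q$ and *labelings* $\lambda_1,\dots,\lambda_K:[2q]\to[w]$. For $b=(b_2,\dots,b_N)$, labelings, residues and addition of a scalar act coordinatewise. Call $f:[q]\times[2q]^{N-1}\to\mathbb Z$ *representable* if

$$f(i,b)=\sum_{k=1}^K\theta_{i,k}(\lambda_k(b))\tag{2}$$

for some maps $\theta_{i,k}:[w]^{N-1}\to\{-1,0,1\}$. Let $S=[q]^{N-1}$ be the set of *shifts*.

**Theorem 3 (Encoding).** *There are constants $\kappa\ge2$ and $C_N$, depending only on $N$, with the following property. If $\ell\ge C_N\,q\,(Kw^{N-1})^4$, there are a number $Z$ and solutions $\sigma(s,I)$, for $s\in S$ and $I\subseteq[q]$, such that every representable $f$ has an input $x(f)$ with*

$$\mathrm{cost}\big(x(f),\sigma(s,I)\big)=Z+\kappa\sum_{i\in I}f(i,s+i).\tag{3}$$

*Moreover, $\mathrm{OPT}(x(f))=Z$ whenever $f\ge0$ everywhere.*

In the construction, sequences $2,\dots,N$ slide according to $s$. The first sequence has $q$ blocks that can be switched on independently, and $I$ is the set that is on.

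In our applications, $K$ and $w$ are polylogarithmic in $q$. We may therefore take $q=\lfloor\ell/(\log\ell)^{c_1}\rfloor$ for a suitable constant $c_1$.

## 3. Lower Bounds

### 3.1. Linear Relaxations

There are only $q^{N-1}$ shifts, so the difficulty is to gain the last factor $q$ while allowing error $q$. We combine two arguments. The part of a factor that is spread over many shifts is nearly uncorrelated with a random input. The part that is concentrated on a few shifts can be projected away, at a cost of one dimension for each of those shifts.

Set

$$t=\sqrt{4N\ln(3q)},\qquad \xi=e^{-t^2/2}=(3q)^{-2N},\qquad \beta=(200t^3)^{-2},$$

$$h=\lceil\beta^{-1}\log_2q\rceil,\qquad\tau=\lceil t\sqrt h\rceil\le2t\sqrt h\le h.$$

Let $p_1,\dots,p_h\le h^2$ be the first $h$ primes. Let $g$ consist of independent uniform signs $g_{i,k,\alpha}$, where $i\in[q]$, $k\in[h]$ and $\alpha\in\mathbb Z_{p_k}^{N-1}$. For $s\in\mathbb Z^{N-1}$ define $Y_s\in\mathbb R^q$ by

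$$Y_s[i]=\sum_{k=1}^hg_{i,k,\,s\bmod p_k}.$$

Distinct shifts in $S$ are congruent modulo at most $\log_2q\le\beta h$ primes. Hence, for $s,s'\in S$,

$$\mathbb E\,Y_sY_{s'}^{\top}=\nu(s,s')\,\mathrm{Id},\qquad\nu(s,s)=h,\qquad0\le\nu(s,s')\le\beta h\quad(s\ne s').\tag{4}$$

Call $g$ *good* if $|Y_s[i]|\le\tau$ for all $i$ and all integer vectors $s\in(-q,2q)^{N-1}$. By Hoeffding's inequality, this fails with probability at most $2(3q)^N\xi$. For good $g$, $s\in S$ and $u\in\{\pm1\}^q$, put

$$M(g;s,u)=q+\sum_{i=1}^q\frac{1+u_i}{2}\,(\tau-Y_s[i])\ \in[0,3\tau q].$$

**Lemma 2 (Nonnegative Rank).** *For large $q$, the nonnegative rank of $M$ exceeds $\beta q^N/2$.*

*Proof.* Suppose that $M(g;s,u)=\sum_{j=1}^ra_j(g)b_j(s,u)$, with nonnegative factors and $r\le\beta q^N/2$. Discard zero terms and scale so that $\max b_j=1$. Then $a_j(g)\le3\tau q$. With $u$ uniform, define

$$\mu_{j,s}=\xi+\mathbb E_u\,b_j(s,u),\qquad m_j=\sum_{s\in S}\mu_{j,s},\qquad v_{j,s}=\mathbb E_u[u\,b_j(s,u)].$$

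For every unit vector $e$, Hoeffding's inequality gives

$$\langle e,v_{j,s}\rangle\le t\,\mathbb E_ub_j(s,u)+\mathbb E_u(\langle e,u\rangle-t)_+\le t\,\mathbb E_ub_j(s,u)+\xi .$$

Thus $\|v_{j,s}\|\le t\mu_{j,s}$. This is a form of the level-1 inequality (O'Donnell, 2014).

Call $(j,s)$ *concentrated* if $\mu_{j,s}>\beta m_j$. There are at most $r/\beta\le q^N/2$ such pairs. Let $\Pi_s$ be the orthogonal projection onto the vectors perpendicular to every $v_{j,s}$ with $(j,s)$ concentrated. Then $\sum_s\mathrm{Tr}\,\Pi_s\ge q^N/2$.

For every $g$, good or not, define

$$\Lambda(g)=\frac12\sum_{s\in S}\langle\Pi_sY_s,\ \tau\mathbf 1-Y_s\rangle .$$

We always have $|\Lambda(g)|\le h^2q^N$. By (4),

$$\mathbb E\,\Lambda=-\frac h2\sum_s\mathrm{Tr}\,\Pi_s\le-\frac{hq^N}{4}.\tag{5}$$

We now bound $\Lambda$ from below using the factorization. For good $g$ we have $\mathbb E_u[uM(g;s,u)]=(\tau\mathbf1-Y_s)/2$, so

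$$\Lambda(g)=\sum_ja_j(g)X_j(g),\qquad X_j(g):=\sum_s\langle\Pi_sv_{j,s},Y_s\rangle .$$

Each $X_j$ is a linear form in the independent signs $g$, and concentrated pairs contribute nothing to it. By (4), its variance is at most

$$ht^2\sum_{s:\ \mu_{j,s}\le\beta m_j}\mu_{j,s}^2+\beta ht^2m_j^2\le2\beta ht^2m_j^2 .$$

Therefore, except with probability $(2(3q)^N+r)\xi\le3(3q)^{-N}$, the vector $g$ is good and $X_j\ge-t^2\sqrt{2\beta h}\,m_j$ for every $j$. For such $g$,

$$\sum_ja_j(g)m_j=\sum_s\mathbb E_uM(g;s,u)+|S|\,\xi\sum_ja_j(g)\le3\tau q^N(1+r\xi)\le12t\sqrt h\,q^N .$$

It follows that $\Lambda(g)\ge-12\sqrt2\,t^3\sqrt\beta\,hq^N\ge-hq^N/10$. Including the exceptional $g$,

$$\mathbb E\,\Lambda\ge-\frac{hq^N}{10}-3(3q)^{-N}h^2q^N .$$

Since $h$ is polylogarithmic in $q$, this contradicts (5) for large $q$. □

*Proof of Theorem 1.* For good $g$, let $f_g(i,b)=\tau-Y_{b-i}[i]\ge0$. Given $i$, the residue $(b-i)\bmod p_k$ is a function of $b\bmod p_k$. So $f_g$ is representable, using $h$ residue labelings and $\tau$ constant labelings. Here $K\le2h$ and $w\le h^2$.

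Suppose that an LP relaxation of size $r$ has error at most $\kappa q$. By Theorem 3, with $I=\{i\mid u_i=1\}$,

$$\mathrm{cost}(x(f_g),\sigma(s,I))-\mathrm{OPT}(x(f_g))+\kappa q=\kappa M(g;s,u).$$

Lemmas 1 and 2 give $r+1>\beta q^N/2=\Omega(q^N/\log^3q)$. The theorem follows from $q=\lfloor\ell/(\log\ell)^{c_1}\rfloor$. □

### 3.2. Semidefinite Relaxations

For SDPs we use a different matrix, based on the following result.

**Fact (Grigoriev, 2001).** *Let $h\ge3$ be odd. Consider the linear functional on functions of $z\in\{0,1\}^h$ that maps each multilinear monomial of degree $j$ to $\binom{h/2}{j}/\binom hj$. It is nonnegative on squares of polynomials of degree less than $h/2$.*

Let $\omega_0,\dots,\omega_h$ be the Lagrange weights that evaluate a polynomial of degree at most $h$ at $h/2$ from its values at $0,\dots,h$. The functional has density $D(z)=2^h\omega_{|z|}/\binom h{|z|}$ with respect to the uniform distribution. The product formula for these weights gives

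$$|D(z)|=\frac{h!!}{(h-1)!!\,\big|h-2|z|\big|}\le h.$$

Regard $D$ as a function of the signs $2z_j-1$. By interpolation, $\mathbb E\,D=1$, and the functional vanishes on the square of the sum of the signs.

Now let $\Omega$ be a finite set. Give each $a\in\Omega$ a set $\Gamma(a)$ of $h$ variables from a common finite pool. For each assignment $g$ of signs to the pool, put

$$M(g,a)=\Big(\sum_{v\in\Gamma(a)}g_v\Big)^2-\frac12 .\tag{6}$$

A set of variables *captures* $a$ if it contains more than half of $\Gamma(a)$.

The next proof follows the strategy of Lee et al. (2015): test a factorization against $D$, pass to a low-degree square, and discard its high-degree part. We use a trace truncation and a matrix power in place of their rescaling and entropy arguments.

**Lemma 3 (Psd Rank).** *Let $m=\lceil16h^3\ln(512h^6|\Omega|)\rceil$. If every set of at most $mh$ variables captures at most $B$ elements of $\Omega$, then the matrix (6) has psd rank at least $|\Omega|/(2048h^6B)$.*

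*Proof.* Let $M(g,a)=\mathrm{Tr}(Q_gP_a)$ be a factorization of order $r\le|\Omega|$. Expectations over $g$ and $a$ are uniform. Restricting to the range of $\mathbb E_aP_a$ and changing basis, we may assume $\mathbb E_aP_a=\mathrm{Id}$. Then $\mathrm{Tr}\,Q_g\le h^2$. By Markov's inequality, $\Omega_0=\{a\mid\mathrm{Tr}\,P_a\le2r\}$ contains at least half of $\Omega$. Define

$$F(g)=\mathbb E_a\big[\mathbf 1_{\Omega_0}(a)\,D(g_{\Gamma(a)})\,P_a\big].$$

Its eigenvalues lie in $[-h,h]$. Since $\mathbb E_g[D(g_{\Gamma(a)})M(g,a)]=-1/2$ for each $a$, we have $\mathbb E_g\mathrm{Tr}(FQ_g)\le-1/4$.

Let $\delta=1/(16h^2)$. The trace $\mathrm{Tr}(FQ_g)$ is always at least $-h^3$. It is at least $-1/8$ unless $F$ has an eigenvalue at most $-2\delta$. Such an eigenvalue therefore exists with probability at least $1/(8h^3)$.

Put $R=(\mathrm{Id}-F/h)^m$ and $\rho=\mathbb E_g\mathrm{Tr}\,R^2>0$. Summing over eigenvalues,

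$$\mathbb E_g\mathrm{Tr}\big((F+\delta\,\mathrm{Id})R^2\big)\le2hr\Big(1+\frac\delta h\Big)^{2m}-\frac{\delta}{8h^3}\Big(1+\frac{2\delta}h\Big)^{2m}<0 .$$

The last step holds because the ratio of the two powers is at least $e^{m\delta/h}\ge512h^6r$. Thus

$$\mathbb E_g\mathrm{Tr}(FR^2)<-\delta\rho.\tag{7}$$

On the other hand, $R$ is a matrix-valued multilinear polynomial in $g$ of degree at most $mh$. For each $a$, write $R=R_a^{\rm lo}+R_a^{\rm hi}$, where $R_a^{\rm hi}$ consists of the monomials whose variables capture $a$. The two parts are orthogonal for the seminorm $\|X\|_a^2=\mathbb E_g\|P_a^{1/2}X\|_F^2$.

Fix the variables outside $\Gamma(a)$. Each entry of $P_a^{1/2}R_a^{\rm lo}$ then has degree less than $h/2$. The Fact gives $\mathbb E_g[D\,\|P_a^{1/2}R_a^{\rm lo}\|_F^2]\ge0$, and hence

$$\mathbb E_g\big[D\,\|P_a^{1/2}R\|_F^2\big]\ge-h\,\|R_a^{\rm hi}\|_a\,\|R+R_a^{\rm lo}\|_a\ge-2h\,\|R_a^{\rm hi}\|_a\,\|R\|_a .$$

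We have $\mathbb E_a\|R\|_a^2=\rho$. Each monomial captures at most $B$ elements, so Parseval's identity gives

$$\mathbb E_a\big[\mathbf 1_{\Omega_0}(a)\|R_a^{\rm hi}\|_a^2\big]\le2r\,\frac{B}{|\Omega|}\,\rho .$$

By Cauchy–Schwarz, $\mathbb E_g\mathrm{Tr}(FR^2)\ge-2h\rho\sqrt{2rB/|\Omega|}$. Comparing with (7) yields $r>\delta^2|\Omega|/(8h^2B)$. □

*Proof of Theorem 2.* Let $h$ be the least odd integer that is at least $2\log_2(2q)$, and let $k=h\lceil16h^3\ln(512h^6q^N)\rceil$. Both are polylogarithmic in $q$.

(a) Choose $\lambda_1,\dots,\lambda_h:[2q]\to[16k]$ independently and uniformly. Fix a set $X$ of $k$ pairs in $[h]\times[16k]$. For one $b\in[2q]$, the probability that more than half of the pairs $(j,\lambda_j(b))$ lie in $X$ is at most $2^h16^{-h/2}\le(2q)^{-2}$. The probability that this holds for at least $k$ values of $b$ is at most $(2q)^{-k}$. There are at most $(16hk)^k<(2q)^k$ sets $X$. We can therefore fix labelings for which every $X$ has fewer than $k$ such values.

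Take $\Omega=[q]\times S$ and $\Gamma(i,s)=\{(i,j,\lambda_j(s+i))\mid j\in[h]\}$. If a set of at most $k$ variables captures $(i,s)$, there are at most $k$ choices for $i$ and for each coordinate of $s+i$. Lemma 3 applies with $B=k^N$.

Since $h$ is odd,

$$f_g(i,b)=\Big(\sum_{j=1}^hg_{i,j,\lambda_j(b)}\Big)^2-1$$

is nonnegative. It is representable using the $h^2$ labelings $(\lambda_j,\lambda_{j'})$ and one constant labeling. By Theorem 3,

$$\mathrm{cost}(x(f_g),\sigma(s,\{i\}))-\mathrm{OPT}(x(f_g))+\kappa/2=\kappa M(g,(i,s)).$$

As $\kappa/2\ge1$, a relaxation of size $r$ and error at most $1$ satisfies $r+1\ge q^N/(2048h^6k^N)$.

(b) Put $w_0=k^{2/\varepsilon}$ and choose distinct primes $p_1,\dots,p_h\in(w_0,2w_0]$. They exist for large $q$ because $w_0\ge h^4$. For $E\le q$, take $\Omega=[\lfloor q/E\rfloor]\times S$ and

$$\Gamma(e,s)=\{(e,j,s\bmod p_j)\mid j\in[h]\}.$$

Let $m_0=\lceil\log q/\log w_0\rceil\le h/2$. By the Chinese remainder theorem, any $m_0$ variables of $\Gamma(e,s)$ determine $(e,s)$. Lemma 3 therefore applies with $B=k^{m_0}\le kq^{\varepsilon/2}$.

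The function

$$f_g(i,b)=\Big(\sum_{j=1}^hg_{\lceil i/E\rceil,\,j,\,(b-i)\bmod p_j}\Big)^2-1$$

is nonnegative, and it is representable using pairs of residues. Take $I=\{(e-1)E+1,\dots,eE\}$. Then the cost in (3), minus the optimum, plus $\kappa E/2$, equals $\kappa E\,M(g,(e,s))$. Error at most $E$ thus forces

$$r+1\ge\frac{q^{N-\varepsilon/2}}{4096\,h^6k\,E}.$$

For large $\ell$, this gives $r\ge\ell^{N-\varepsilon}/E$. □

## 4. Consequences

### 4.1. Intersections of Atomic Sets

One could try to strengthen the program of Yen et al. (2016) by adding atomic sets, each with its own linear minimization oracle, and coupling them by linear equations. Suppose that each set has an input-independent linear description. For example, a shortest-path oracle on a fixed acyclic graph gives one inequality per arc (Martin et al., 1990).

The combined program is an LP relaxation. By Theorem 1, it reaches error $\ell/(\log\ell)^c$ only if the descriptions have total size at least $\ell^N/(\log\ell)^c$. For shortest-path oracles, one scan of their graphs then costs nearly as much as solving (1) outright.

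### 4.2. Running Time over Four Letters

Theorem 3 also reduces the alphabet in the result of Hoppenworth et al. (2020) from $O(N)$ letters to four. Under SETH, no $O(q^{N-\varepsilon})$-time algorithm can decide whether $N$ lists of $q$ Boolean vectors, of polylogarithmic dimension, contain one vector each whose coordinatewise product is zero (see Abboud et al., 2015).

Given such lists $v_1,\dots,v_N$, indexed modulo $q$, define

$$f(i,b)=-1+\sum_kv_{1,i}[k]\prod_{n\ge2}v_{n,b_n}[k].$$

This function is representable with $w=2$. If no such tuple exists, then $\mathrm{OPT}(x(f))=Z$. Otherwise some $\sigma(s,\{i\})$ costs $Z-\kappa$. The construction in Appendix A produces $x(f)$ and $Z$ in time $q\,\mathrm{polylog}\,q$. Hence SETH rules out time $O(\ell^{N-\varepsilon})$ for (1), for every fixed $N\ge2$ and $\varepsilon>0$.

### 4.3. Limits

Our bounds concern worst-case inputs, so they are consistent with the experiments of Yen et al. (2016). They do not cover programs whose constraints depend on the sequences, and they do not exclude smaller programs with a small constant relative error. For SDPs with error $\ell/\mathrm{polylog}\,\ell$, they leave the exponent between $N-1-\varepsilon$ and $N$.

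## 5. Appendix A: Proof for Theorem 3

Vector gadgets, long separators and a default alignment of fixed cost are ideas from the SETH reductions cited in Section 1. Here we also need the exact identity (3), solutions that do not depend on $f$, and only four letters.

Put $d=Kw^{N-1}$, and index coordinates by pairs $(k,\alpha)\in[K]\times[w]^{N-1}$. Define

$$v_{1,i}[k,\alpha]=\theta_{i,k}(\alpha),\qquad v_{n,b}[k,\alpha]=\mathbf 1[\lambda_k(b)=\alpha_n]\quad(n\ge2,\ b\in[2q]).$$

Write $\langle v_1,\dots,v_N\rangle=\sum_{\iota=1}^d\prod_nv_n[\iota]$. Then $f(i,b)=\langle v_{1,i},v_{2,b_2},\dots,v_{N,b_N}\rangle$, and only the vectors $v_{1,i}$ depend on $f$.

**Slots** Let $N'=N-1$ and $J=2^{2N-1}d$. Consider strings $z_1\in\{\mathtt G,\mathtt T\}^J$ and $z_2,\dots,z_N\in\{\mathtt A,\mathtt G\}^J$, whose positions we call *slots*. The string $\mathtt A^J$ is *blank*.

In a given slot, let $X$ count the letters $\mathtt G$ in rows $2,\dots,N$. The *majority letter* is $\mathtt G$ if $X\ge N'/2$, and $\mathtt A$ otherwise. It is a most frequent letter among rows $2,\dots,N$. It is also a most frequent letter among all $N$ rows, whichever letter row 1 has. Define

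$$\mathrm{base}=\sum_{\text{slots}}\min(X,N'-X),\qquad\mathrm{miss}=\#\{\text{slots where row 1 has }\mathtt G\text{ and }X<N'/2\}.$$

**Lemma 4 (Slot Costs).** *There are integers $\pi_1,\dots,\pi_N\le J$, a constant $\kappa\ge2$ depending only on $N$, and for each row an encoding of $\{-1,0,1\}^d$ by such strings, with the following properties.*

*(i) If the rows in $U\subseteq\{2,\dots,N\}$ encode vectors and the other rows $n\ge2$ are blank, then $\mathrm{base}\ge\sum_{n\in U}\pi_n$. Equality holds if $U$ is an initial segment of $2,\dots,N$.*

*(ii) If the rows encode $v_1,\dots,v_N$, then $\mathrm{miss}=\pi_1+\kappa\langle v_1,\dots,v_N\rangle$. If one or more rows $n\ge2$ are blank instead, then $\mathrm{miss}\ge\pi_1$.*

*(iii) Every encoding in row 1 contains exactly $J/2$ letters $\mathtt T$.*

*Proof.* For each $v\in\{-1,0,1\}$, fix signs with $e_1(v)+e_2(v)=2v$. Let

$$\zeta=\sum_{X<N'/2}(-1)^X\binom{N'}X=\pm\binom{N'-1}{\lceil N'/2\rceil-1}\ne0 .$$

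Index the slots by $(\iota,\eta,\chi)\in[d]\times\{1,2\}^N\times\{\pm1\}^{\{2,\dots,N\}}$, and abbreviate $\epsilon_n=e_{\eta_n}(v_n[\iota])$. Row $n\ge2$ writes $\mathtt G$ exactly when $\epsilon_n\chi_n=-1$. Row 1 writes $\mathtt G$ exactly when $\mathrm{sign}(\zeta)\,\epsilon_1\prod_{n\ge2}\chi_n=1$. This gives (iii).

For (i), as $\chi$ varies, the set of rows containing $\mathtt G$ is uniform among the subsets of $U$. Thus $\mathrm{base}=\phi(|U|)$, where

$$\phi(j)=J\,\mathbb E\min(X_j,N'-X_j),\qquad X_j\sim\mathrm{Bin}(j,1/2).$$

The second differences of $\phi$ are nonnegative combinations of second differences of $\min(X,N'-X)$. So $\phi$ is concave, and $\phi(0)=0$. Taking $\pi_n=\phi(n-1)-\phi(n-2)$ for $n\ge2$ proves (i).

For (ii), the indicator that row 1 has $\mathtt G$ is

$$\tfrac12\Big(1+\mathrm{sign}(\zeta)(-1)^X\prod_{n=1}^N\epsilon_n\Big).$$

Summing over those $\chi$ with $X<N'/2$ gives a constant plus $\frac{|\zeta|}2\prod_n\epsilon_n$. Summing over $\eta$ and $\iota$ gives the stated formula, with $\kappa=2^{N-1}|\zeta|$. Finally, replacing an encoding of the zero vector by a blank can only decrease $X$, so it cannot decrease $\mathrm{miss}$. □

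**Blocks** Let $H=8NJ$. For $1\le m\le(J+1)H$, define the *word* $W_m=\mathtt C\,\mathtt A^{m+1}\mathtt C$. For $0\le j\le J$, define the *spacer* $V_j=W_{jH+1}\cdots W_{(j+1)H}$. The *block* with slot string $z$ is

$$V_0\,z[1]\,V_1\,z[2]\cdots z[J]\,V_J .$$

All blocks have the same length $p$, with $H+J\le p=O(d^4)$. In a concatenation of blocks, $W_m$ occurs only at its designated offset in each block.

**Sequences** Put $\Delta=20Nq$ and $R=(N+1)\Delta$. Each row starts as a sequence of blank blocks numbered $-R,\dots,R$. A *filler* is a run of $\mathtt T$ placed between blocks.

Modify each row $n\ge2$ as follows.

1. For $b\in[2q]$, block $2b$ encodes $v_{n,b}$. Every other block $j$ with $|j|\le4q(N-n+1)$ encodes the zero vector. All these blocks are *priced*, with price $\pi_n$.
2. On each side, replace the $2q$ blocks with $n\Delta<|j|\le n\Delta+2q$ by one filler of length $4qp$.

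Modify row 1 as follows.

1. Every block with $|j|\le4Nq$ receives the slot string $\mathtt T^J$.
2. Replace blocks $1,\dots,2q$ by
$$\mathtt T^{2p}B_1\,\mathtt T^{2p}B_2\cdots\mathtt T^{2p}B_q\,\mathtt T^{3qp},$$
where $B_i$ encodes $v_{1,i}$. The blocks $B_i$ are priced, with price $\pi_1$.

All rows now have length $\ell_0=(2R+1+4q)p=O(qd^4)$. Let $Z$ be the total number of letters $\mathtt T$ plus the sum of all prices. By Lemma 4(iii), $Z$ does not depend on $f$.

We will use the following *stripping* property. Removing a common first or last letter from all sequences does not increase the optimum. Indeed, remove the corresponding end letter of the consensus, if there is one. No edit distance increases, because the edit-distance table is monotone along diagonals.

Appending a common suffix therefore leaves the optimum unchanged, and every solution extends over that suffix at no cost. So it suffices to treat $\ell=\ell_0$.

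In a table whose consensus has no $\mathtt T$, the *damage* of a column is the number of its entries, other than $\mathtt T$, that differ from the consensus entry. Gaps count as entries. The cost of the table is its damage plus the number of letters $\mathtt T$.

**Lemma 5 (Intended Solutions).** *There are solutions $\sigma(s,I)$, independent of $f$, that satisfy (3). Each costs at most $10Nqp$.*

*Proof.* The consensus has blocks numbered $-R,\dots,R$. In row $n\ge2$, align each block $j$ between the two fillers with consensus block $j-2s_n$. In row 1, align $B_i$ with consensus block $2i$ if $i\in I$, and with block $2i-1$ otherwise. Every other block keeps its number.

Each filler is long enough to cover the consensus blocks between its neighbours. Its surplus letters receive their own columns, with gaps in all other rows. Consensus slots with $|j|\le4Nq$ hold the majority letter, and the remaining consensus blocks are blank. None of these choices depends on $f$.

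After shifting, the ranges occupied by priced blocks in rows $2,\dots,N$ are nested in decreasing order. They contain $[1,2q]$ and lie within $[-4Nq,4Nq]$. By Lemma 4(i), the damage in these rows equals the sum of their prices.

In row 1, only the blocks $B_i$ have damage. If $i\notin I$, then $B_i$ meets zero vectors and has damage $\pi_1$. If $i\in I$, it has damage $\pi_1+\kappa f(i,s+i)$. This proves (3).

The fillers cost at most $8Nqp$. All other cost lies in slot columns with $|j|\le4Nq$, and is at most $NJ(8Nq+1)\le2Nqp$. □

From now on, assume $f\ge0$ and fix an optimal table. The *span* of a block or word is the interval of columns from its first letter to its last.

**Lemma 6 (Separation of Fillers).** *No $\mathtt T$ from a row $n\ge2$ lies in the span of a priced block. We may also assume that the consensus has no $\mathtt T$.*

*Proof.* If exactly one of two rows has a gap in a column, that column costs at least one. So, in any prefix of the table, the numbers of letters in two rows differ by at most $10Nqp$.

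Give a letter the coordinate $(\text{its position in its sequence})/p-R$. All priced blocks, and all letters $\mathtt T$ of row 1, have coordinates in $[-7Nq,7Nq]$. The letters $\mathtt T$ of row $n\ge2$ have coordinates within $4Nq$ of $\pm n\Delta$. These ranges are more than $10Nq$ apart. This proves the first claim, and shows that no column has $\mathtt T$ in two sequence rows.

A column with consensus $\mathtt T$ therefore costs at least $N-1$. Replace its consensus entry by the entry of a row that does not have $\mathtt T$. The cost does not increase. □

It remains to show that the total damage is at least the sum of all prices. Call a priced block *light* if its span has damage less than $H$, and *heavy* otherwise.

**Lemma 7 (Synchronization).** *Every light block $B$ has a partner block in each row $2,\dots,N$, and an interval $\mathcal I(B)$ inside its span, with the following properties.*

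*(i) The first and last columns of $\mathcal I(B)$ contain a letter of every partner, and $\mathcal I(B)$ contains all slots of the partners.*

*(ii) The damage of $\mathcal I(B)$ is at least the total price of the set consisting of $B$ and its partners.*

*If $B$ is in a row $n\ge2$, it is its own partner in that row.*

*Proof.* Consider rows $2,\dots,N$ together with the row of $B$. Each spacer $V_j$ of $B$ has $H$ words with disjoint spans, so one of these spans has no damage. None of the rows under consideration has $\mathtt T$ there, by Lemma 6. They all agree with the consensus on this span and spell the same word. Let $\gamma_j$ be its first column. The letters in column $\gamma_j$ have the same offset in their respective blocks.

Compare the number of letters between $\gamma_0$ and $\gamma_J$ in a row $n\ge2$ with the number in $B$. The offsets agree, so the difference is a multiple of $p$. A column in which exactly one of these two rows has a gap either has damage or contains a $\mathtt T$ from a slot of $B$. The difference is thus less than $H+J\le p$ in absolute value, and must be zero.

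Hence $\gamma_0,\dots,\gamma_J$ all meet a single block of row $n$. This block is the partner. Taking $\mathcal I(B)=[\gamma_0,\gamma_J]$ gives (i).

On $[\gamma_{j-1},\gamma_j)$, the rows under consideration spell identical strings, except possibly for their $j$-th slot letters. By stripping, their cost there is at least the optimum for those single letters. That optimum is the number of rows minus the largest letter frequency, and the majority letter attains it.

Sum over $j$ and subtract the letters $\mathtt T$ in these rows. The damage is at least $\mathrm{base}$, and it is at least $\mathrm{base}+\mathrm{miss}$ if $B$ is in row 1. Lemma 4 and $f\ge0$ now give (ii). □

We can now finish the proof of Theorem 3.

*Proof.* Suppose that two light blocks share a partner. Their intervals intersect, since both contain that partner's first slot. Whenever two such intervals intersect, one begins inside the other. That column has a letter in each row $2,\dots,N$, so all the partners coincide.

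Thus distinct partner tuples have no block in common, and their intervals are disjoint. Also, at most one light block of row 1 has a given tuple, because blocks in one row have disjoint spans.

For each tuple that occurs, choose a light block with that tuple, preferring one in row 1. Call this block and its partners a *group*, and give the group the interval of the chosen block. The groups are disjoint, and every light block belongs to one.

In each group's interval, mark an amount of damage equal to the positive part of its total price. This is possible by Lemma 7, and it marks at most $NJ$ units per group. The marked damage pays for all priced blocks that belong to groups. Every remaining priced block is heavy.

Let a heavy block have damage $\delta\ge H$ in its span. Row 2 has no $\mathtt T$ in this span, so it has at most $p+\delta$ letters there. The span therefore meets the spans of at most

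$$\delta/p+3\le4\delta/H$$

blocks of row 2. Each group's interval lies in the span of a different block of row 2. So at most $4NJ\delta/H=\delta/2$ units of the heavy block's damage are marked, and at least $H/2=4NJ$ are unmarked.

A column lies in the spans of at most $N$ blocks. The total unmarked damage is therefore at least $4J$ times the number of heavy blocks. Every price is at most $J$, so this pays for all the remaining priced blocks.

Hence $\mathrm{OPT}(x(f))\ge Z$. Lemma 5 with $I=\emptyset$ gives equality. □
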